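# Quadratizations of exact k-out-of-n functions: a short proof of the logarithmic bounds on the number of auxiliary variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Boros, Crama and Rodríguez-Heck proved that, for $n\ge 3$, the exact $k$-out-of-$n$ function has a quadratization with $\lceil\log\max(k,n-k)\rceil$ auxiliary variables, and that $\lceil\log n\rceil-1$ variables suffice for the positive monomial. We give a shorter proof of both bounds. It rests on one observation: an auxiliary variable can be used to add a translated copy to the set of zeros of a parabola. The resulting polynomials are those of the original authors, up to complementing variables, but their verification needs no case analysis. We also prove in a few lines that every quadratization of an exact $k$-out-of-$n$ function, symmetric or not, has at least $\lceil\log n\rceil-1$ auxiliary variables. All proofs are self-contained.

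## Introduction

Real-valued functions of $n$ binary variables are called pseudo-Boolean functions. One way to minimize such a function is to lower its degree to two by adding variables, and then to call a quadratic solver. This is always possible (Rosenberg 1975), and we ask how many new variables it takes. We use the terminology of (Anthony et al. 2017).

**Definition 1.** *A* quadratization *of $f:\{0,1\}^n\to\mathbb R$ with $m$* auxiliary variables *is a polynomial $g(x,y)$ of degree at most two such that*
$$f(x)=\min_{y\in\{0,1\}^m}g(x,y)\qquad\text{for all }x\in\{0,1\}^n.$$

**Definition 2.** *Write $X=x_1+\dots+x_n$. For an integer $0\le k\le n$, the* exact $k$-out-of-$n$ function *$f_k(x)$ equals $1$ when $X=k$ and $0$ otherwise. The function $f_n=x_1\cdots x_n$ is the* positive monomial.

We assume throughout that $n\ge3$, since functions of at most two variables are already quadratic. Logarithms are in base 2.

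The main result of (Boros, Crama, and Rodríguez-Heck 2018), cited below as BCR, is the logarithmic upper bound for $f_k$. It comes with a sharper form for the positive monomial, and with a lower bound for quadratizations that are symmetric in $x$. We reprove these three statements with the same constants, the last one without the symmetry assumption. The $O(\sqrt n)$ bound of BCR for arbitrary symmetric functions is an independent result and is not treated here.

## Literature review

Before BCR, the best upper bounds were linear: $\lfloor\frac{n-1}{2}\rfloor$ auxiliary variables for the positive monomial (Ishikawa 2011), and $\lfloor\frac n2\rfloor$ for $f_k$ (Anthony et al. 2016).

The logarithmic constructions are Theorems 2 and 5 of BCR. The two ingredients, half the product of two consecutive integers and weights that are powers of two, are taken from there. The proof in BCR reduces to $k\ge n/2$ by complementation and then treats $X<k$, $X>k$ and $X=k$ separately. In the first two cases it builds a minimizer from a binary expansion and a parity distinction. In the third it estimates the polynomial for each value of a distinguished auxiliary variable. We replace all of these steps by one lemma and two identities between sets of integers.

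The lower bound in Theorem 3 of BCR assumes symmetry in $x$. Its proof uses a representation lemma, a lemma on concavity, and a partition of the Hamming weights according to their minimizers. The journal version (Boros, Crama, and Rodríguez-Heck 2020) drops the symmetry assumption. It obtains $\lceil\log n\rceil-1$ for the positive monomial and $\lceil\log\max(k,n-k)\rceil-1$ for $f_k$, by bounding the degree of the product of $g(x,y)$ over all $y$. We quote these bounds from the survey (Dattani 2019) and the method from memory. The survey also lists $\lceil\log n\rceil-1$ for $f_k$, so we claim no priority for that statement.

Our lower bound borrows this product and finishes with a single alternating sum, which handles all $k$ at once. Alternating sums are a classical test for full degree on the cube. For $k=n$, the degree estimate we need is the one behind the covering theorem of (Alon and Füredi 1993).

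## Quadratizations of exact k-out-of-n functions

This section proves the upper bound and then the lower bound. We write $[a,b]$ for the set of integers from $a$ to $b$, and $A+B=\{a+b: a\in A,\ b\in B\}$. Let
$$\varphi(t)=\tfrac12(t-1)(t-2).$$
On the integers, $\varphi$ takes nonnegative integer values. It vanishes exactly on $\{1,2\}$, and $\varphi(0)=1$.

**Lemma 1.** *Given integer weights $a_1,\dots,a_m$, let*
$$S=\{1,2\}+\{0,a_1\}+\dots+\{0,a_m\}.$$
*If $S$ contains every nonzero integer of $[k-n,k]$ and does not contain $0$, then*
$$g(x,y)=\varphi\Big(k-X-\sum_{i=1}^m a_iy_i\Big)$$
*is a quadratization of $f_k$.*

*Proof.* The polynomial $g$ is quadratic, and $\min_y g(x,y)$ is a nonnegative integer. This integer is zero exactly when $k-X\in S$, that is, when $X\ne k$. When $X=k$ it is at most $g(x,0)=\varphi(0)=1$, so it equals $1$. □

**Theorem 1.** *The function $f_k$ has a quadratization with $l=\lceil\log\max(k,n-k)\rceil\le\lceil\log n\rceil$ auxiliary variables.*

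*Proof.* We have $l\ge1$ because $n\ge3$. Since $[1,s]+\{0,s\}=[1,2s]$, the $l-1$ weights $2,4,\dots,2^{l-1}$ give
$$\{1,2\}+\{0,2\}+\dots+\{0,2^{l-1}\}=[1,2^l].\tag{1}$$
One more weight, $-2^l-1$, gives
$$[1,2^l]+\{0,-2^l-1\}=[-2^l,-1]\cup[1,2^l].\tag{2}$$
As $k\le 2^l$ and $n-k\le2^l$, Lemma 1 applies. □

Each auxiliary variable in this construction doubles the set of zeros. The lower bound holds because each auxiliary variable can at most double a degree.

**Theorem 2.** *If $f_k$ has a quadratization with $m$ auxiliary variables, then $m+1\ge\log n$.*

*Proof.* Let $g$ be such a quadratization, and let
$$R(x)=\prod_{y\in\{0,1\}^m}g(x,y),$$
a polynomial of degree at most $2^{m+1}$. If $X\neq k$, some factor is zero. If $X=k$, every factor is at least $1$. Hence
$$\sum_{x\in\{0,1\}^n}(-1)^XR(x)=(-1)^k\sum_{x:\,X=k}R(x)\ne0.$$
A monomial in which some $x_i$ does not occur contributes zero to the left-hand side, because switching $x_i$ preserves its value and reverses $(-1)^X$. So some monomial of $R$ contains all $n$ variables, and $n\le 2^{m+1}$. □

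This completes the proof of both bounds. The following remarks, which are not used later, compare the construction with that of BCR.

**Remark 1.** The polynomial obtained in Theorem 1 is
$$g(x,y)=\varphi\Big(k-X-\sum_{i=1}^{l-1}2^iy_i+(2^l+1)y_l\Big).$$
For $k\le n/2$, this is the polynomial $G'_k$ in Theorem 2 of BCR, with $z=y_l$. For $k\ge n/2$, replacing every $y_i$ by $1-y_i$ turns it into $G'_k$, since $\varphi(3-t)=\varphi(t)$. We have therefore proved that theorem for its stated polynomial. The variant with squares in Theorem 1 of BCR follows in the same way: use $(t-1)^2$ and $\{1\}$ in place of $\varphi$ and $\{1,2\}$, and add the weight $1$.

**Remark 2.** Lemma 1 can save a variable over Theorem 1. For $n=11$ and $k=9$, the weights $-3,4,6$ give
$$S=\{-2,-1\}\cup[1,9]\cup\{11,12\}.$$
Thus three auxiliary variables suffice where Theorem 1 uses four. By Theorem 2, three is optimal.

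## Quadratizations of the positive monomial

For $k=n$, the interval $[k-n,k]=[0,n]$ contains no negative integer, so step (2) can be omitted.

**Theorem 3.** *The positive monomial has a quadratization with $\lceil\log n\rceil-1$ auxiliary variables, and none with fewer.*

*Proof.* Apply Lemma 1 with $k=n$ to the set (1), where $l=\lceil\log n\rceil$. Optimality follows from Theorem 2. □

Complementing the auxiliary variables gives the polynomial in Theorem 5 of BCR. The same lemma also yields their construction with a linear number of variables (Theorems 6 and 7 of BCR).

**Theorem 4.** *For every integer $m$ with $\frac n4\le m\le\frac n2$, Lemma 1 gives a quadratization of the positive monomial from $m-1$ weights equal to $2$ and one weight equal to $n-2m$.*

*Proof.* Since $0\le n-2m\le 2m$, we have $S=[1,2m]+\{0,n-2m\}=[1,n]$. □

We finish by combining the upper and lower bounds.

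**Corollary 1.** *The least number of auxiliary variables in a quadratization of $f_k$ is $\lceil\log n\rceil-1$ or $\lceil\log n\rceil$. It is $\lceil\log n\rceil-1$ if $k\in\{0,n\}$ or if $\max(k,n-k)\le2^{\lceil\log n\rceil-1}$. The latter condition always holds for $k=\lfloor n/2\rfloor$.*

*Proof.* Use Theorems 1, 2 and 3. The case $k=0$ follows from $k=n$ by replacing each $x_i$ by $1-x_i$. For the last sentence, note that $\lceil n/2\rceil\le 2^{\lceil\log n\rceil-1}$. □

## Conclusion

The logarithmic upper bounds of BCR reduce to building a set of integers that contains a given interval except for the point $0$. Repeated doubling builds the positive half, which is enough for the positive monomial. One further translation supplies the negative half. The lower bound follows from one product and one alternating sum, with no symmetry assumption.

Corollary 1 leaves a gap of one variable for the remaining values of $k$. Remark 2 shows that the bound of Theorem 1 is not always optimal there, and we do not determine the exact value in general.
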